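# A Short Proof of Semiparametric Efficiency for Label Shift Estimation and Quantification

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantification is the task of estimating the class proportions of an unlabeled test sample, using a labeled training sample with the same class-conditional distributions. Chow [2022] identified the smallest asymptotic variance in a large family of quantifiers and proved that the SELSE procedure attains it, even when one sample is negligible in size compared with the other. We give a short, self-contained proof of both statements under weaker assumptions. The proof requires no tangent space, projection or exponential inequality. We also correct a normalization in the definition of the family. We use the scale of Chow's proof, and show that SELSE cannot satisfy the condition on the printed scale.

## 1 Introduction

Suppose an ecologist has labeled recordings of several bird species from one forest and wants to know how common each species is in a second forest, where the recordings are unlabeled. If each species sounds the same in both places, only the class proportions have changed. This situation is called *label shift*, and an estimator of the new proportions is called a **quantifier**.

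A quantifier faces two sources of noise. The test sample gives an imperfect picture of the mixture, and the training sample gives an imperfect picture of its components. The main theorem of Chow [2022, Theorem 3.9] determines the best balance between the two. Its proof occupies a long appendix, and our objective is to replace that proof with a few short lemmas.

The rest of this section reviews earlier work and explains where the savings come from. The Methodology section defines SELSE. The Theoretical Results section states the assumptions and four intermediate lemmas, and then proves the theorem. The Appendix proves the lemmas.

### 1.1 Existing Quantifiers and Efficiency Results

The **adjusted count** method [Forman, 2008] matches the test mean of a classifier to a mixture of its class means. Vaz, Izbicki and Stern [2019] replace the classifier by a general function, prove a central limit theorem, and choose the function by minimizing an estimated variance. The **mixture** literature met these questions earlier. Boes [1966] studied unbiased estimation of the weights of known components, and Hall and Titterington [1984] studied efficiency when the components must be learned from training samples.

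The **semiparametric** analysis of Chow [2022] projects the score for the class proportions onto a nuisance tangent set. Tian, Zhang and Zhao [2023] compute the orthogonal complement of the nuisance tangent space. Lee, Ma and Zhao [2023] allow general responses, characterize all influence functions, and single out the efficient one by an integral equation. Efficient estimators are constructed by Lee, Ma and Zhao [2025] and, for continuous responses, by Liu, Wang and Han [2026]. These later papers analyze other estimators. To our knowledge, Chow's is the only previous proof of the full theorem considered here.

### 1.2 Our Contribution

We simplify both halves of the argument.

For the lower bound, we show directly that the candidate influence function is the score of a submodel. It suffices to observe that one function is a linear combination of the class densities and has integral zero. Its coefficients are never computed, and neither the tangent space nor its complement is needed.

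For the upper bound, we compare the fitted function directly with its final, deterministic target. A one-line variance comparison absorbs both the error of the pilot estimator and the fluctuation of the sample sizes. This removes the intermediate oracle estimator, the tail bounds, and the term-by-term transfer between sampling regimes in Chow's proof. It also removes two rate conditions from the hypotheses. We do not pursue Chow's explicit remainder rates, which are not part of the main theorem.

Several ingredients remain Chow's: the estimator, the formulas for the influence function and the bound, the tilted submodel, Lemma 2.1(a), the norm bound and rescaled competitor in Lemma 3.1, and conditioning on the worst typical sample sizes. The use of a function that is conditionally unbiased for the label appears in Boes [1966] and Lee, Ma and Zhao [2023]. That an influence function which is also a score must be efficient is a standard principle [Bickel et al., 1993], and the sample-splitting argument is also standard [Schick, 1986]. The quadratic expansion in Lemma 3.1, used by Chow as well, is the one behind Riesz regression [Chernozhukov et al., 2021].

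## 2 Methodology

This section fixes notation, describes SELSE, and records three elementary facts about mixtures.

### 2.1 Notation

Let $\mathcal Y=\{0,\dots,m\}$ and $[m]=\{1,\dots,m\}$. Class $y$ has density $p_y$ with respect to a measure $\mu$, and $\mathbf p=(p_0,\dots,p_m)$. A probability vector on $\mathcal Y$ is written $\beta=(\beta_1,\dots,\beta_m)^T$, with $\beta_0=1-\sum_{j\in[m]}\beta_j$. Its mixture is $p_\beta=\sum_{y\in\mathcal Y}\beta_yp_y$. The training and test proportions are $\pi^{\rm tr}$ and $\pi^*$.

We treat the test sample as one more group, indexed by $-1$, with density $p_{-1}=p_{\pi^*}$. Group $y\in\{-1,0,\dots,m\}$ contains $N_y$ observations. A subscript $y$ or $\beta$ on $\mathbb E$, $\operatorname{Var}$ or $\operatorname{Cov}$ refers to $p_y$ or $p_\beta$.

For $\beta$ with all $m+1$ coordinates positive, put
$$
u=(p_1-p_0,\dots,p_m-p_0)^T,\qquad s_\beta=\frac{u}{p_\beta},\qquad
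\mathcal I(\beta)=\operatorname{Var}_\beta[s_\beta],\qquad
\mathcal C(\beta)=\operatorname{diag}(\beta)-\beta\beta^T,
$$
with $0/0=0$. Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$ and let $e_0=0$. Then $\mathcal C(\beta)$ is the variance of $e_Y$ when $Y\sim\beta$. In Chow's notation it is $\mathcal I(\beta;\mathrm{Cat})^{-1}$. We write $|\cdot|$ for the Euclidean norm and $\succeq$ for the Loewner order.

### 2.2 Description of SELSE

The procedure takes function classes $\mathcal H_j$, a penalty $\Omega$, constants $\lambda_j>0$ and a pilot estimator, all of which may depend on the counts $(N_y)$. The pilot targets the probability vector
$$
\bar\gamma_y\ \propto\ \frac{\pi_y^*}{N_{-1}}+\frac{(\pi_y^*)^2}{N_y},\qquad y\in\mathcal Y .
$$

> **SELSE Procedure [Chow, 2022]**
>
> **Step 1.** Split every group at random into halves, giving datasets $\mathcal D^{\rm I}$ and $\mathcal D^{\rm II}$, each consisting of $m+2$ samples. An odd point goes to $\mathcal D^{\rm I}$. Write $\widehat{\mathbb E}^{\rm I}_y$ and $\widehat{\mathbb E}^{\rm II}_y$ for the group averages. Write $\widehat{\operatorname{Var}}{}^{\rm II}_\beta$ for variance under the $\beta$-mixture of the empirical class distributions in $\mathcal D^{\rm II}$.
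>
> **Step 2.** Compute the pilot estimate $\widehat\gamma$ from $\mathcal D^{\rm II}$.
>
> **Step 3.** For $j\in[m]$, let $\widehat s_j$ maximize $\widehat{\mathbb E}^{\rm II}_j[h]-\widehat{\mathbb E}^{\rm II}_0[h]-\lambda_j\Omega(h)^2$ over those $h\in\mathcal H_j$ for which
> $$\widehat{\operatorname{Var}}{}^{\rm II}_{\widehat\gamma}[h]=\widehat{\mathbb E}^{\rm II}_j[h]-\widehat{\mathbb E}^{\rm II}_0[h].$$
> Put $\widehat s=(\widehat s_1,\dots,\widehat s_m)^T$.
>
> **Step 4.** Let $\widehat A$ have columns $\widehat{\mathbb E}^{\rm I}_j[\widehat s]-\widehat{\mathbb E}^{\rm I}_0[\widehat s]$, $j\in[m]$, and set
> $$\widehat\pi^{(a)}=\widehat A^{-1}\big(\widehat{\mathbb E}^{\rm I}_{-1}[\widehat s]-\widehat{\mathbb E}^{\rm I}_0[\widehat s]\big).$$
>
> **Step 5.** Exchange the halves to obtain $\widehat\pi^{(b)}$, and return $\widehat\pi_n=(\widehat\pi^{(a)}+\widehat\pi^{(b)})/2$.

If some $N_y<2$, or if $\widehat A$ is singular, the affected estimate is the uniform probability vector. As in Chow's treatment, the maximizers are taken to exist, and all selections and suprema are taken to be measurable.

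### 2.3 Auxiliary Lemma & Proof

**Lemma 2.1 (Mixture Identities).** *Let $\beta$ and $\beta'$ have positive coordinates, and let $h$ be a bounded real function.*

*(a) For $j\in[m]$, we have $|s_{\beta,j}|\le1/\min_y\beta_y$ and $\mathbb E_j[h]-\mathbb E_0[h]=\operatorname{Cov}_\beta[h,s_{\beta,j}]$.*

*(b) If $\mathcal I(\beta)$ is invertible, then $f_\beta=\beta+\mathcal I(\beta)^{-1}s_\beta$ satisfies*
$$
\mathbb E_y[f_\beta]=e_y\quad(y\in\mathcal Y),\qquad
\sum_{y\in\mathcal Y}\beta_y\operatorname{Var}_y[f_\beta]=\mathcal I(\beta)^{-1}-\mathcal C(\beta).
$$

*(c) $\operatorname{Var}_{\beta'}[h]\le\max_y(\beta_y'/\beta_y)\operatorname{Var}_\beta[h]$, and the same holds for empirical mixtures.*

*Proof.* Part (a) follows from $\beta_yp_y\le p_\beta$, $s_\beta p_\beta=u$ and $\int u\,d\mu=0$.

By (a), $\mathbb E_y[f_\beta]=\mathbb E_0[f_\beta]+e_y$. Averaging with weights $\beta_y$ gives $\beta=\mathbb E_0[f_\beta]+\beta$, so $\mathbb E_0[f_\beta]=0$. The second identity in (b) is the law of total variance, since $\operatorname{Var}_\beta[f_\beta]=\mathcal I(\beta)^{-1}$.

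Part (c) follows from $\operatorname{Var}_\beta[h]=\min_{t\in\mathbb R}\sum_{y\in\mathcal Y}\beta_y\mathbb E_y[(h-t)^2]$. ∎

## 3 Theoretical Results

We first specify the sampling model, the assumptions and the competing quantifiers. We then state the intermediate results and deduce the theorem from them.

### 3.1 Data Generation

We observe $n$ independent copies of $Z=(X,Y)$, where $Y=-1$ marks a test point. Given $Y=y$, the covariate has density $p_y$. The group probabilities are
$$
\alpha_{-1}=\tau,\qquad \alpha_y=(1-\tau)\pi_y^{\rm tr}\quad(y\in\mathcal Y).
$$
Call the resulting density $\mathcal J^{\pi^*,\mathbf p,\tau}$. Moments without subscripts refer to it.

In the **Fixed $\tau$-IID Regime**, $\tau\in(0,1)$ is constant. In the **$\tau_n$-IID Regime**, $\tau=\tau_n$ is any *admissible* sequence, meaning that
$$
\tau_n\in(0,1)\qquad\text{and}\qquad r_n:=n\tau_n(1-\tau_n)\to\infty .
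$$
Conditioning on the counts gives the **Fixed Sequence Regime**, in which the half-groups are independent IID samples of deterministic sizes.

### 3.2 Model Specification

Fix $\xi\in(0,\frac12)$ and put
$$
R=\frac{1-\xi}{\xi},\qquad L=\frac1{1+mR^3}<\frac12,\qquad U=\max\Big(1-\xi,\ \frac1{1+mR^{-3}}\Big).
$$
Let $\Delta$ and $\Gamma$ be the sets of probability vectors with all coordinates in $(\xi,1-\xi)$ and in $[L,U]$, respectively. The model is $\{\mathcal J^{\pi,\mathbf q,\tau}:\pi\in\Delta,\ \mathbf q\in\mathcal Q\}$, where $\mathcal Q$ is a set of density vectors. We assume that $\pi^*,\pi^{\rm tr}\in\Delta$ and $\mathbf p\in\mathcal Q$, and that $\tau$ and $\pi^{\rm tr}$ are known.

**Assumptions on $\mathbf p$.** There are constants $\Lambda,\nu,B>0$ such that the following hold for all $\gamma\in\Gamma$.

- **B1.** $\sigma_{\min}(\mathcal I(\gamma))>\sqrt\Lambda$.
- **B2.** $\sigma_{\min}(\mathcal C(\gamma)^{-1}-\mathcal I(\gamma))>\nu$.
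- **B3.** The densities proportional to $p_y\exp(\zeta_y\rho^Ts_\gamma)$, $y\in\mathcal Y$, form an element of $\mathcal Q$ whenever $|\rho|<B$ and $0\le\zeta_y<R$.

**Assumptions on the function classes.** For each $j\in[m]$:

- **B4.** $\mathcal H_j$ is a class of bounded functions, closed under scalar multiplication, that contains $s_{\gamma,j}$ for all $\gamma\in\Gamma$.
- **B5.** $\Omega:\mathcal H_j\to[0,\infty)$ satisfies $\Omega(th)=|t|\,\Omega(h)$.

**Assumptions on the tuning.** Let $\mathcal B_j=\{h\in\mathcal H_j:\lambda_j\Omega(h)^2\le L^{-2}\}$. Along every deterministic sequence of counts that all tend to infinity, the following hold, also with the halves exchanged.

- **B6.** For each $j\in[m]$, $\lambda_j\sup_{\gamma\in\Gamma}\Omega(s_{\gamma,j})^2\to0$ and
$$
\sup_{h\in\mathcal B_j}\Big\{\sum_{y\in\{0,j\}}\big|\widehat{\mathbb E}^{\rm II}_y[h]-\mathbb E_y[h]\big|
+\big|\widehat{\operatorname{Var}}{}^{\rm II}_{\bar\gamma}[h]-\operatorname{Var}_{\bar\gamma}[h]\big|\Big\}=o_P(1).
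$$
- **B7.** $\widehat\gamma\in\Gamma$ and $\widehat\gamma-\bar\gamma=o_P(1)$.

Chow's assumptions imply these. Chow imposes them throughout the model, whereas we need them only at the true parameter. Chow also requires convergence in mean in B6 and in mean square in B7, the condition $\lambda_j^2\sum_{y\in\mathcal Y}N_y\to\infty$, and a tail bound for $\widehat\gamma$. We use none of those additional requirements.

### 3.3 Family of Quantifiers

Fix $\tau$. A quantifier $\widetilde\pi_n$ is **asymptotically linear** with influence function $\psi_\tau$ if
$$
\sqrt n(\widetilde\pi_n-\pi^*)=\frac1{\sqrt n}\sum_{i=1}^n\psi_\tau(Z_i)+\delta_\tau,\qquad \delta_\tau=o_P(1),
$$
where $\psi_\tau$ is centered and has a finite, nonsingular variance.

A **regular submodel** is a family $\mathcal J^{\pi,\mathbf q^t,\tau}$ through the truth, indexed by $\theta=(\pi,t)\in\Delta\times T$. Here $T$ is an open Euclidean set, $\mathbf q^t\in\mathcal Q$, and the square root of the density is continuously differentiable as a map into $L^2$. A quantifier is **regular** if, in each such submodel, $\sqrt n(\widetilde\pi_n-\pi_n)$ has the same limit law under all sequences $\theta_n=\theta^*+O(n^{-1/2})$.

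The family $\mathcal E$ consists of the quantifiers with the following properties.

- **C1.** For each fixed $\tau\in(0,1)$, the quantifier is regular and asymptotically linear.
- **C2.** Along each admissible sequence,
$$
\text{(a)}\quad\sqrt{\tau_n(1-\tau_n)}\;\delta_{\tau_n}=o_P(1),\qquad\qquad
\text{(b)}\quad\frac{\tau_n^2(1-\tau_n)^2}{n}\,\mathbb E|\psi_{\tau_n}|^4\to0 .
$$

Condition C2(b) is Chow's fourth moment condition with its two terms combined.

**A correction to C2(a).** The printed definition in Chow [2022] asks for $\delta_{\tau_n}=o_P(1)$, without the square root factor. The weighted condition above is what the proof of Chow's Lemma 3.8 establishes and what the proof of the main theorem uses. The factor enlarges $\mathcal E$, so our lower bound covers every quantifier in the printed family. It cannot be omitted from the claim that SELSE belongs to $\mathcal E$, as Proposition 5.1 shows.

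Besides the central limit theorem, we use one result from asymptotic theory. It combines local asymptotic normality with Le Cam's lemmas [van der Vaart, 1998, Theorem 7.2 and Examples 6.5 and 6.7].

> Suppose a parametric model is differentiable in quadratic mean at $\theta^*$ with score $S$, and $\sqrt n(\theta_n-\theta^*)\to h$. Then the laws of $n$ observations under $\theta_n$ are contiguous to those under $\theta^*$. If $\psi$ is centered and square integrable under $\theta^*$, then $n^{-1/2}\sum_i\psi(Z_i)$ converges under $\theta_n$ to $\mathcal N(\mathbb E[\psi S^T]h,\operatorname{Var}[\psi])$.

For an asymptotically linear quantifier, $\sqrt n(\widetilde\pi_n-\pi_n)$ therefore has a normal limit with variance $\operatorname{Var}[\psi_\tau]$ and mean $(\mathbb E[\psi_\tau S^T]-[\,I_m\ \ 0\,])h$. Passing to convergent subsequences of $\sqrt n(\theta_n-\theta^*)$, we recover the usual criterion [cf. Newey, 1990, Theorem 2.2]: the quantifier is regular if and only if
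$$
\mathbb E[\psi_\tau S^T]=[\,I_m\ \ 0\,]\quad\text{in every regular submodel.}\tag{1}
$$

### 3.4 Intermediate Results

Assumptions B1–B7 are in force from now on. Define
$$
\kappa=\frac1\tau+\frac1{1-\tau}\sum_{y\in\mathcal Y}\frac{(\pi_y^*)^2}{\pi_y^{\rm tr}},\qquad
\gamma_y^*(\tau)=\frac1\kappa\Big(\frac{\pi_y^*}{\tau}+\frac{(\pi_y^*)^2}{(1-\tau)\pi_y^{\rm tr}}\Big).
$$
We abbreviate $\gamma=\gamma^*(\tau)$, $s=s_\gamma$ and $f=f_\gamma$. Any two coordinates of $\gamma$ have ratio at most $R^3$, so $\gamma\in\Gamma$.

Put $c_{-1}=1$ and $c_y=-\pi_y^*$ for $y\in\mathcal Y$. The definitions of $p_{-1}$ and $\gamma$ give
$$
\sum_{y=-1}^mc_yp_y=0,\qquad\qquad\sum_{y=-1}^m\frac{c_y^2}{\alpha_y}\,p_y=\kappa\,p_\gamma .\tag{2}
$$
In this notation, Chow's influence function and bound are
$$
\psi_\tau^{\rm eff}(x,y)=\frac{c_y}{\alpha_y}\big(f(x)-\mathbb E_y[f]\big),\qquad
\mathbf V^{\rm eff}(\tau)=\kappa\big(\mathcal I(\gamma)^{-1}-\mathcal C(\gamma)\big)+\frac1\tau\,\mathcal C(\pi^*).
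$$
The function $\psi_\tau^{\rm eff}$ is centered within every group. With $M=2\sqrt m/(L\sqrt\Lambda)$, we have for all $\tau$ and $y$ that
$$
|\psi^{\rm eff}_\tau(x,y)|\le M/\alpha_y,\qquad\qquad \alpha_y\ge\xi\,\tau(1-\tau).\tag{3}
$$

#### 3.4.1 Fixed Sequence Regime

Let $\tau=\tau_n$ be admissible. Call a deterministic sequence of counts *typical* if $N_y/(n\alpha_y)\to1$ for every group. By (3), such counts tend to infinity. Consistency along these sequences is all that we need from Step 3.

**Lemma 3.1 (Learning the Score Function).** *Along every typical sequence, $\operatorname{Var}_\gamma[\widehat s_j-s_j]=o_P(1)$ for each $j\in[m]$.*

#### 3.4.2 Fixed $\tau$-IID Regime

The next two lemmas give the lower bound.

**Lemma 3.2 (Variance of $\psi_\tau^{\rm eff}$).** *For every $\tau\in(0,1)$,*
$$
\operatorname{Var}[\psi_\tau^{\rm eff}]=\mathbf V^{\rm eff}(\tau)\succeq\frac{\nu L^4}{\tau(1-\tau)}\,I_m .
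$$

**Lemma 3.3 (An Influence Function That Is a Score).** *Fix $\tau\in(0,1)$.*

*(a) The function $\psi_\tau^{\rm eff}$ satisfies (1).*

*(b) In some regular submodel, each coordinate of $\psi_\tau^{\rm eff}$ is a linear combination of the coordinates of the score $S$.*

#### 3.4.3 $\tau_n$-IID Regime

The last lemma identifies the first order error of SELSE. It includes constant sequences, so fixed $\tau$ needs no separate treatment.

**Lemma 3.4 (First Order Error of SELSE).** *Along every admissible sequence,*
$$
\varepsilon_n:=\sqrt{r_n}\Big(\widehat\pi_n-\pi^*-\frac1n\sum_{i=1}^n\psi_{\tau_n}^{\rm eff}(Z_i)\Big)=o_P(1).
$$

### 3.5 Main Result

**Theorem 3.5 (Semiparametric Efficiency; Chow, 2022).** *Assume B1–B7, and let $\tau_n$ be admissible.*

*(i) If $\widetilde\pi_n\in\mathcal E$ has influence function $\psi_{\tau_n}$, then $\operatorname{Var}[\psi_{\tau_n}]\succeq\mathbf V^{\rm eff}(\tau_n)$ for every $n$. Moreover, there are random vectors $G_n\xrightarrow{d}\mathcal N(0,I_m)$ such that*
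$$
\sqrt{n\tau_n(1-\tau_n)}\,(\widetilde\pi_n-\pi^*)=\big(\tau_n(1-\tau_n)\operatorname{Var}[\psi_{\tau_n}]\big)^{1/2}G_n+o_P(1).
$$

*(ii) SELSE belongs to $\mathcal E$. Its influence function is $\psi^{\rm eff}_{\tau_n}$, whose variance equals $\mathbf V^{\rm eff}(\tau_n)$ for every $n$.*

### 3.6 Proof of Main Result

(i) Fix $\tau$, and take the submodel of Lemma 3.3(b). Both $\psi_\tau$ and $\psi_\tau^{\rm eff}$ satisfy (1). Their difference is therefore uncorrelated with $S$, and hence with $\psi_\tau^{\rm eff}$. By Lemma 3.2,
$$
\operatorname{Var}[\psi_\tau]=\mathbf V^{\rm eff}(\tau)+\operatorname{Var}[\psi_\tau-\psi_\tau^{\rm eff}]\succeq\mathbf V^{\rm eff}(\tau).
$$

Now put $\Sigma_n=\operatorname{Var}[\psi_{\tau_n}]$ and $G_n=\sum_i(n\Sigma_n)^{-1/2}\psi_{\tau_n}(Z_i)$. The claimed expansion is C2(a). The summands of $G_n$ are independent and centered, with total variance $I_m$. By Lemma 3.2, the sum of their fourth moments is at most
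$$
\frac{\tau_n^2(1-\tau_n)^2}{\nu^2L^8\,n}\,\mathbb E|\psi_{\tau_n}|^4,
$$
which tends to zero by C2(b). Lyapunov's central limit theorem gives $G_n\xrightarrow{d}\mathcal N(0,I_m)$.

(ii) Lemma 3.2 gives the variance and its nonsingularity. Lemma 3.4 gives C2(a) and, for constant $\tau_n$, asymptotic linearity. Regularity follows from Lemma 3.3(a) and criterion (1). Finally, (3) gives
$$
\mathbb E|\psi_{\tau}^{\rm eff}|^4\le M^4\sum_{y=-1}^m\alpha_y^{-3}\le\frac{(m+2)M^4}{(\xi\tau(1-\tau))^3},
$$
so the expression in C2(b) is $O(1/r_n)$. ∎

## 4 Conclusion

The two identities in (2) account for the efficiency of SELSE. The first makes its moment equation unbiased for every fitted function, so Step 3 only has to be consistent. The second makes the resulting influence function a score, so no regular asymptotically linear quantifier has smaller variance. Both identities are exact for every $\tau$, which is why one argument covers balanced and unbalanced samples.

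## 5 Appendix

### 5.1 Fixed Sequence Regime

**Proof of Lemma 3.1.** Fix $j$ and write
$$
a(h)=\mathbb E_j[h]-\mathbb E_0[h],\quad v(h)=\operatorname{Var}_\gamma[h],\quad
\widehat a(h)=\widehat{\mathbb E}^{\rm II}_j[h]-\widehat{\mathbb E}^{\rm II}_0[h],\quad
\widehat v(h)=\widehat{\operatorname{Var}}{}^{\rm II}_{\widehat\gamma}[h].
$$

First, we place $\widehat s_j$ and $s_j$ in $\mathcal B_j$. Keeping only classes $0$ and $j$ in the between-class variance gives
$$
\widehat v(h)\ge\tfrac L2\,\widehat a(h)^2\ge L^2\,\widehat a(h)^2 .
$$
The constraint in Step 3 thus forces $\widehat v(\widehat s_j)=\widehat a(\widehat s_j)\le L^{-2}$. The zero function is feasible, so $\lambda_j\Omega(\widehat s_j)^2\le\widehat a(\widehat s_j)$ and $\widehat s_j\in\mathcal B_j$. Also $\widehat v(s_j)\le L^{-2}$ by Lemma 2.1(a), and $s_j\in\mathcal B_j$ for large $n$ by B6.

Second, we compare empirical and population moments. Typicality gives $\bar\gamma_y/\gamma_y\to1$, and B7 then gives $\widehat\gamma_y/\bar\gamma_y=1+o_P(1)$. By Lemma 2.1(c), switching among these three weight vectors changes any variance, empirical or not, by a factor $1+o_P(1)$, uniformly in $h$. Together with B6 and the bounds on $\widehat v$, this yields
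$$
\widehat a(h)=a(h)+o_P(1),\qquad\widehat v(h)=v(h)+o_P(1)\qquad\text{for }h\in\{s_j,\widehat s_j\}.\tag{4}
$$

Third, we use optimality. Lemma 2.1(a) and B1 give $a(s_j)=v(s_j)\in[\sqrt\Lambda,L^{-2}]$. Hence $\eta=\widehat a(s_j)/\widehat v(s_j)$ is defined with probability tending to one, and $\eta=1+o_P(1)$. The function $\eta s_j$ is feasible in Step 3, so
$$
\widehat a(\widehat s_j)\ge\eta\,\widehat a(s_j)-\eta^2\lambda_j\Omega(s_j)^2=v(s_j)+o_P(1).
$$
Applying Lemma 2.1(a), and then (4) and the constraint, we conclude that
$$
0\le v(\widehat s_j-s_j)=v(\widehat s_j)-2a(\widehat s_j)+v(s_j)=v(s_j)-\widehat a(\widehat s_j)+o_P(1)\le o_P(1).\qquad∎
$$

### 5.2 Fixed $\tau$-IID Regime

**Proof of Lemma 3.2.** By Lemma 2.1(b) and the law of total variance, $\operatorname{Var}_{-1}[f]=\sum_{y\in\mathcal Y}\pi^*_y\operatorname{Var}_y[f]+\mathcal C(\pi^*)$. Therefore
$$
\operatorname{Var}[\psi_\tau^{\rm eff}]=\sum_{y=-1}^m\frac{c_y^2}{\alpha_y}\operatorname{Var}_y[f]=\kappa W+\frac1\tau\,\mathcal C(\pi^*),
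$$
where
$$
W:=\sum_{y\in\mathcal Y}\gamma_y\operatorname{Var}_y[f]=\mathcal I(\gamma)^{-1}-\mathcal C(\gamma)\succeq0 .
$$
This proves the equality.

For $w\in\mathbb R^m$ and $w_0=0$, we have $w^T\mathcal C(\gamma)w=\sum_{0\le y<z\le m}\gamma_y\gamma_z(w_y-w_z)^2\ge L^2|w|^2$. Hence $\mathcal I(\gamma)^{-1}\succeq\mathcal C(\gamma)\succeq L^2I_m$. Taking smallest singular values in
$$
W=\mathcal I(\gamma)^{-1}\big(\mathcal C(\gamma)^{-1}-\mathcal I(\gamma)\big)\mathcal C(\gamma)
$$
and using B2 gives $W\succeq\nu L^4I_m$. Finally, $\sum_{y\in\mathcal Y}(\pi_y^*)^2/\pi_y^{\rm tr}\ge1$ by Cauchy–Schwarz, so $\kappa\ge1/(\tau(1-\tau))$. ∎

**Proof of Lemma 3.3.** Write $\psi=\psi_\tau^{\rm eff}$, held fixed at the true parameter.

(a) Since $\psi$ is bounded, $g\mapsto\int\psi g^2$ is differentiable on $L^2$. By the chain rule, the mean of $\psi$ in a regular submodel has derivative $\mathbb E[\psi S^T]$ at $\theta^*$. By the first identity in (2), the mean under $(\pi,\mathbf q)$ is exactly
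$$
\sum_{y\in\mathcal Y}(\pi_y-\pi_y^*)\int fq_y\,d\mu .
$$
This equals $\pi-\pi^*$ when $\mathbf q=\mathbf p$, by Lemma 2.1(b), and it vanishes when $\pi=\pi^*$. The derivative is therefore $[\,I_m\ \ 0\,]$.

(b) For $t$ in a small ball about $0\in\mathbb R^m$, define densities
$$
q_y^t\ \propto\ p_y\exp\Big(\frac{c_y}{\alpha_y}\,t^Tf\Big),\qquad y\in\mathcal Y .
$$
Then $\mathbf q^t\in\mathcal Q$ by B3, with $\zeta_y=\pi_y^*/\pi_y^{\rm tr}$ and $\rho=-\mathcal I(\gamma)^{-1}t/(1-\tau)$.

The likelihood ratio of $(\pi,t)$ to the truth is $q_y^t/p_y$ on class $y$, and $\sum_{y\in\mathcal Y}\pi_y(q_y^t/p_y)(p_y/p_{-1})$ on the test group. Recall that $f$ is bounded, $\pi_y>\xi$ and $p_y/p_{-1}\le1/\xi$. So the ratio is bounded away from zero and has bounded parameter derivatives up to order two, uniformly in the observation and the parameter. The same is true of its square root. Taylor's theorem now shows that the submodel is regular.

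Let $S_\pi$ and $S_t$ be the two blocks of its score at $(\pi^*,0)$. We have $\partial_tq_y^t|_{t=0}=\psi(\cdot,y)p_y$. On the training groups, therefore, $S_t=\psi$ and $S_\pi=0$. On the test group,
$$
p_{-1}S_\pi=u,\qquad p_{-1}S_t=\sum_{y\in\mathcal Y}\pi_y^*\,\psi(\cdot,y)\,p_y ,
$$
and so the second identity in (2) gives
$$
p_{-1}\,(\psi-S_t)(\cdot,-1)=\sum_{y=-1}^mc_y\,\psi(\cdot,y)\,p_y=\kappa fp_\gamma-\sum_{y=-1}^m\frac{c_y^2}{\alpha_y}\,\mathbb E_y[f]\,p_y .
$$
Since $fp_\gamma=\gamma p_\gamma+\mathcal I(\gamma)^{-1}u$, the right side has the form $\sum_{y\in\mathcal Y}b_yp_y$ for constant vectors $b_y$. The middle expression has integral zero, so $\sum_yb_y=0$. The right side thus equals $Ku$, where $K$ has columns $b_1,\dots,b_m$. Consequently, on every group,
$$
\psi=S_t+KS_\pi .\qquad∎
$$

*Remark.* Some definitions of a regular submodel also require nonsingular information, and this submodel has it. If $w^TS_\pi+z^TS_t=0$ at some parameter, then $z^Tf$ is constant within each class, so $z=0$ because $W\succ0$. Then $\sum_jw_j(q_j^t-q_0^t)=0$. Integrating against $f$ gives $w=0$ for small $t$, since $\int fq_y^t\,d\mu\to e_y$ as $t\to0$.

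### 5.3 $\tau_n$-IID Regime

**Proof of Lemma 3.4.** We begin with a typical sequence of counts. Let $N_y^{\rm I}$ be the size of group $y$ in $\mathcal D^{\rm I}$, and put
$$
\mathbb G_y[h]=\sqrt{r_n}\,\big(\widehat{\mathbb E}^{\rm I}_y[h]-\mathbb E_y[h]\big).
$$
For every group, $p_y\le p_\gamma/L$ and $N_y^{\rm I}\sim n\alpha_y/2\ge\xi r_n/2$. So any bounded real function $h$ determined by $\mathcal D^{\rm II}$ satisfies
$$
\mathbb E\big[\mathbb G_y[h]^2\mid\mathcal D^{\rm II}\big]=\frac{r_n}{N_y^{\rm I}}\operatorname{Var}_y[h]\le\frac{2+o(1)}{\xi L}\operatorname{Var}_\gamma[h].
$$
Conditional Chebyshev and Lemma 3.1 give $\mathbb G_y[s]=O_P(1)$ and $\mathbb G_y[\widehat s-s]=o_P(1)$. By Lemma 2.1(a), Cauchy–Schwarz and Lemma 3.1,
$$
\widehat A=\operatorname{Cov}_\gamma[\widehat s,s]+O_P(r_n^{-1/2})=\mathcal I(\gamma)+o_P(1).
$$
By B1, $\widehat A$ is invertible with probability tending to one, and $\widehat A^{-1}=\mathcal I(\gamma)^{-1}+o_P(1)$.

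On that event, Step 4 gives $\widehat A(\widehat\pi^{(a)}-\pi^*)=\sum_{y=-1}^mc_y\widehat{\mathbb E}^{\rm I}_y[\widehat s]$. The corresponding sum of population means vanishes by (2). Hence
$$
\sqrt{r_n}\,(\widehat\pi^{(a)}-\pi^*)=\widehat A^{-1}\sum_{y=-1}^mc_y\mathbb G_y[\widehat s]=\sum_{y=-1}^mc_y\mathbb G_y[f]+o_P(1).
$$
On the other hand,
$$
\frac{2\sqrt{r_n}}{n}\sum_{Z_i\in\mathcal D^{\rm I}}\psi_{\tau_n}^{\rm eff}(Z_i)=\sum_{y=-1}^m\frac{2N_y^{\rm I}}{n\alpha_y}\,c_y\mathbb G_y[f]=\sum_{y=-1}^mc_y\mathbb G_y[f]+o_P(1).
$$
Subtracting these equations and averaging over the two halves gives $\varepsilon_n=o_P(1)$ along every typical sequence.

It remains to let the counts be random. Let $\mathcal T_n$ be the finite set of count vectors with $|N_y/(n\alpha_y)-1|\le r_n^{-1/4}$ for all $y$. By Chebyshev's inequality and (3),
$$
\mathbb P\big[(N_y)\notin\mathcal T_n\big]\le\frac{m+2}{\xi\sqrt{r_n}}\to0 .
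$$
Given $\epsilon>0$, choose for each large $n$ the element of $\mathcal T_n$ that maximizes the conditional probability of $|\varepsilon_n|>\epsilon$. These choices form a typical sequence, so the maximum tends to zero. Thus $\mathbb P[|\varepsilon_n|>\epsilon]\to0$. ∎

### 5.4 The Normalization in C2(a)

This subsection justifies the correction in Section 3.3. It is not used in the proof of Theorem 3.5.

**Proposition 5.1 (The Weight Is Necessary).** *Under B1–B7, SELSE violates the unweighted condition $\delta_{\tau_n}=o_P(1)$ along some admissible sequence.*

*Proof.* For $n\ge4$, let $\tau=n^{-1/2}$ and $\sigma=n^{-1/2}+n^{-3/4}$. Suppose the unweighted condition holds along both sequences. The likelihood ratio of the sample under $\tau$ to the sample under $\sigma$ has second moment
$$
\Big(1+\frac{(\sigma-\tau)^2}{\sigma(1-\sigma)}\Big)^n=O(1)
$$
under $\sigma$. By Cauchy–Schwarz, $\delta_\sigma=o_P(1)$ under $\tau$ as well.

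Let $\phi$ be the first coordinate of $\psi_\sigma^{\rm eff}-\psi_\tau^{\rm eff}$. SELSE does not take $\tau$ as an input, so the first coordinate of $\delta_\tau-\delta_\sigma$ is $F_n=n^{-1/2}\sum_i\phi(Z_i)$. Thus $F_n=o_P(1)$ under $\tau$.

By Lemma 2.1(b), $\mathbb E_1[\phi(\cdot,-1)]-\mathbb E_0[\phi(\cdot,-1)]=\sigma^{-1}-\tau^{-1}$. Lemma 2.1(a) with $\beta=\pi^*$, followed by Cauchy–Schwarz, gives
$$
\mathbb E[F_n^2]\ge\tau\operatorname{Var}_{\pi^*}[\phi(\cdot,-1)]\ge\tau\xi^2(\tau^{-1}-\sigma^{-1})^2\to\xi^2 .
$$
The summands of $F_n$ are independent, centered and uniformly bounded, by (3). Hence $\mathbb E[F_n^4]\le3(\mathbb E[F_n^2])^2+O(\mathbb E[F_n^2])$. By the Paley–Zygmund inequality,
$$
\mathbb P\big[F_n^2\ge\tfrac12\mathbb E[F_n^2]\big]\ge\frac{(\mathbb E[F_n^2])^2}{4\,\mathbb E[F_n^4]},
$$
and the right side stays bounded away from zero. This contradicts $F_n=o_P(1)$. ∎
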